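# The Reduction of the Elastic Net to Support Vector Machines in One Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Chen, Song, Gardner, Weinberger and Chen showed that an Elastic Net problem with a tight L1 budget can be solved by training one support vector machine (SVM) with squared hinge loss. Their proof passes through six auxiliary optimization problems. We give a proof that needs none. Up to an additive constant, the SVM dual objective is a sum of three non-negative terms, and these vanish together exactly at a rescaled copy of the Elastic Net solution. The only tool is completing a square. The same identity gives the SVM solution and its optimal value in closed form, covers the Lasso, and turns approximate SVM solutions into approximate Elastic Net solutions.

## 1 Introduction

The Elastic Net [9] and its special case, the Lasso [6], are standard methods for sparse regression. Building on work of Jaggi [2], Zhou et al. [8] reduced the Elastic Net to a classification problem. Their algorithm, SVEN, turns each feature into two labeled points, trains an SVM on these points, and reads the regression weights off the dual variables. Fast SVM software thereby becomes fast Elastic Net software.

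The proof in [8] is elementary but indirect. It rewrites the Elastic Net four times and the SVM dual twice, and a final change of scale makes the two results coincide. At every step one has to follow what happens to the minimizer. One of the steps imposes a constraint that depends on the unknown SVM solution.

Here we leave both problems as they are and evaluate the SVM dual objective at an arbitrary point. This has three benefits: 1. the theorem of [8] follows from one identity, with the same data set, constant and output formula; 2. the existence, uniqueness and non-vanishing of the SVM solution, and the disjoint supports of its two halves, need no separate arguments; 3. the Lasso case and an error bound for inexact solvers come from the same computation.

## 2 Notation and Background

We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|_1$ for the L1 norm, $\mathbf 1$ for an all-ones vector, and $[\mathbf u;\mathbf v]$ for $\mathbf u$ stacked on $\mathbf v$. Vector inequalities and the positive part $(\mathbf a)_+=\max(\mathbf a,\mathbf 0)$ are taken entrywise.

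**Elastic Net.** Given $\mathbf X\in\mathbb R^{n\times p}$, $\mathbf y\in\mathbb R^n$, a constant $\lambda\ge0$ and a budget $t>0$, the problem is

$$
\min_{|\boldsymbol\beta|_1\le t}\ E(\boldsymbol\beta),\qquad E(\boldsymbol\beta)=\|\mathbf X\boldsymbol\beta-\mathbf y\|^2+\lambda\|\boldsymbol\beta\|^2. \tag{1}
$$

The feasible set is compact, so the minimum value $E^*$ is attained. For $\lambda>0$ the objective is strictly convex and the minimizer $\boldsymbol\beta^*$ is unique. The budget is *tight* if $|\boldsymbol\beta^*|_1=t$. Tightness is assumed in [8], and Section 5 shows that it cannot be dropped. The Lasso is the case $\lambda=0$. We do not require the data to be centered or normalized.

**SVM with squared hinge loss.** Given points $\hat{\mathbf x}_i$ with labels $\hat y_i=\pm1$, let $\mathbf Z$ be the matrix with columns $\hat y_i\hat{\mathbf x}_i$. For $C>0$, the SVM without bias has the primal and dual forms

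$$
\min_{\mathbf w}\ \tfrac12\|\mathbf w\|^2+C\,\|(\mathbf 1-\mathbf Z^\top\mathbf w)_+\|^2, \tag{2}
$$

$$
\min_{\boldsymbol\alpha\ge\mathbf 0}\ D(\boldsymbol\alpha),\qquad D(\boldsymbol\alpha)=\|\mathbf Z\boldsymbol\alpha\|^2+\tfrac1{2C}\|\boldsymbol\alpha\|^2-2\,\mathbf 1^\top\boldsymbol\alpha. \tag{3}
$$

Setting $C=\infty$ in (3) gives the dual of the hard-margin SVM, which minimizes $\frac12\|\mathbf w\|^2$ subject to $\mathbf Z^\top\mathbf w\ge\mathbf 1$. As in [8], the target of the reduction is (3). The proof uses nothing about SVMs except the formula for $D$.

## 3 The Reduction of Elastic Net to SVM

We first recall the construction of [8] and state the result. The two paragraphs after the statement are the complete proof.

**Data set construction.** Label the $p$ columns of $\mathbf X-\frac1t\mathbf y\mathbf 1^\top$ with $+1$ and the $p$ columns of $\mathbf X+\frac1t\mathbf y\mathbf 1^\top$ with $-1$, and set $C=\frac1{2\lambda}$. Then

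$$
\mathbf Z=[\mathbf X,\,-\mathbf X]-\tfrac1t\,\mathbf y\mathbf 1^\top .
$$

To a non-zero vector $\boldsymbol\alpha=[\mathbf u;\mathbf v]\ge\mathbf 0$, with $\mathbf u,\mathbf v\in\mathbb R^p$, we attach a *scale* $s>0$ and an *output* $\boldsymbol\beta$:

$$
s=\frac{\mathbf 1^\top\boldsymbol\alpha}{t},\qquad \boldsymbol\beta=\frac{\mathbf u-\mathbf v}{s}. \tag{4}
$$

This is the output formula of SVEN. The output is always feasible for (1), because $|\mathbf u-\mathbf v|_1\le\mathbf 1^\top\boldsymbol\alpha=st$.

**Theorem.** *Let $\lambda>0$ and $|\boldsymbol\beta^*|_1=t$, so that $E^*\ge\lambda\|\boldsymbol\beta^*\|^2>0$. On the data set above, the SVM dual (3) has exactly one solution, and its output is $\boldsymbol\beta^*$. Explicitly, the solution and its value are*

$$
\boldsymbol\alpha^*=\frac t{E^*}\,\big[(\boldsymbol\beta^*)_+;\,(-\boldsymbol\beta^*)_+\big],\qquad D(\boldsymbol\alpha^*)=-\frac{t^2}{E^*}. \tag{5}
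$$

**Reformulation of the SVM objective.** Take any non-zero $\boldsymbol\alpha=[\mathbf u;\mathbf v]\ge\mathbf 0$. By (4),

$$
\mathbf Z\boldsymbol\alpha=s(\mathbf X\boldsymbol\beta-\mathbf y),\qquad \|\boldsymbol\alpha\|^2=s^2\|\boldsymbol\beta\|^2+2\,\mathbf u^\top\mathbf v .
$$

Hence $D(\boldsymbol\alpha)=s^2E(\boldsymbol\beta)-2ts+2\lambda\,\mathbf u^\top\mathbf v$, and completing the square gives

$$
\boxed{\;D(\boldsymbol\alpha)+\frac{t^2}{E^*}\;=\;s^2\big(E(\boldsymbol\beta)-E^*\big)\;+\;E^*\Big(s-\frac t{E^*}\Big)^2\;+\;2\lambda\,\mathbf u^\top\mathbf v .\;} \tag{6}
$$

**Optimal solution.** The three terms on the right of (6) are non-negative. They all vanish at $\boldsymbol\alpha^*$, which has scale $|\boldsymbol\beta^*|_1/E^*=t/E^*$, output $\boldsymbol\beta^*$, and $\mathbf u^\top\mathbf v=0$. Conversely, if they all vanish, then $\mathbf u-\mathbf v=s\boldsymbol\beta=(t/E^*)\boldsymbol\beta^*$ and the supports of $\mathbf u,\mathbf v\ge\mathbf 0$ are disjoint, so $\boldsymbol\alpha=\boldsymbol\alpha^*$. The one remaining point has $D(\mathbf 0)=0>-t^2/E^*$. This proves the theorem. ∎

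The rest of this section draws consequences.

**Implementation details.** SVEN may call a primal solver instead of a dual one. The conversion is standard, and we include it to be self-contained. At any minimizer $\boldsymbol\alpha$ of (3), with $\mathbf w=\mathbf Z\boldsymbol\alpha$, the partial derivatives satisfy

$$
\mathbf g:=\tfrac12\nabla D(\boldsymbol\alpha)=\mathbf Z^\top\mathbf w+\lambda\boldsymbol\alpha-\mathbf 1\ \ge\ \mathbf 0,\qquad g_i=0\ \text{ whenever }\alpha_i>0. \tag{7}
$$

For $\lambda>0$ this says that $\boldsymbol\alpha=2C(\mathbf 1-\mathbf Z^\top\mathbf w)_+$. The strictly convex objective (2) therefore has gradient $\mathbf w-\mathbf Z\boldsymbol\alpha=\mathbf 0$ at $\mathbf w$. In the setting of the theorem, its unique minimizer is thus a multiple of the regression residual:

$$
\mathbf w^*=\mathbf Z\boldsymbol\alpha^*=\frac t{E^*}(\mathbf X\boldsymbol\beta^*-\mathbf y).
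$$

The primal branch of SVEN applies (4) to $C(\mathbf 1-\mathbf Z^\top\mathbf w^*)_+=\boldsymbol\alpha^*/2$. Positive scaling does not change the output, so this branch also returns $\boldsymbol\beta^*$.

**Feature selection and Lasso.** By (5), if $\beta_j^*=0$, then neither of the two points built from feature $j$ is a support vector, that is, a point with positive dual weight. Otherwise exactly one of them is, and its label is the sign of $\beta^*_j$.

Now let $\lambda=0$, so that $C=\infty$, and let $\boldsymbol\beta^*$ be any Lasso solution, tight or not. The vector

$$
\mathbf a=\big[(\boldsymbol\beta^*)_+;\,(-\boldsymbol\beta^*)_+\big]+\frac{t-|\boldsymbol\beta^*|_1}{2p}\,\mathbf 1
$$

has scale $1$ and output $\boldsymbol\beta^*$. If $E^*>0$, identity (6) holds without its last term, and its right side vanishes at $(t/E^*)\mathbf a$. The outputs of the hard-margin dual solutions are therefore exactly the Lasso solutions.

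If $E^*=0$, there is no SVM solution to convert. Indeed $\mathbf Z\mathbf a=\mathbf 0$, so $D(s\mathbf a)=-2ts$ is unbounded below, and $\mathbf Z^\top\mathbf w\ge\mathbf 1$ would give $0=\mathbf a^\top\mathbf Z^\top\mathbf w\ge t$.

**Inexact solvers.** In the setting of the theorem, suppose a solver returns $\boldsymbol\alpha\ge\mathbf 0$ with $D(\boldsymbol\alpha)\le(1-\varepsilon)D(\boldsymbol\alpha^*)$, where $0\le\varepsilon<1$. Then $\boldsymbol\alpha\ne\mathbf 0$, and

$$
-(1-\varepsilon)\frac{t^2}{E^*}\ \ge\ D(\boldsymbol\alpha)\ \ge\ s^2E(\boldsymbol\beta)-2ts\ \ge\ -\frac{t^2}{E(\boldsymbol\beta)} .
$$

So the output is feasible and satisfies $E(\boldsymbol\beta)\le E^*/(1-\varepsilon)$.

## 4 Related Work

The reduction, the data set and the output formula are due to Zhou et al. [8], and theirs is the only earlier proof of this theorem that we know. Its auxiliary problems are equations (4)–(9) of the arXiv version. On the regression side it rescales, splits the weights into two non-negative parts, makes the budget an equality, and absorbs $\mathbf y$ into the design matrix. On the SVM side it fixes $\mathbf 1^\top\boldsymbol\alpha$ at its optimal value and then removes the linear term.

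That route also needs three side facts: the two parts have disjoint supports at the optimum, the dual optimum exists, and it is non-zero. In [8] the first is stated without proof, the second is implicit, and the third is left to a footnote. None is hard, but all three are inputs there, whereas here they are read off (6). Because we leave the scale free, we also learn its optimal value, and with it the closed form (5), which [8] does not give.

The closest precursor is Jaggi's equivalence between the Lasso and SVMs whose dual is posed over the simplex [2]. The translation of the columns $\pm\mathbf X$ by the response is his, and our formula for $\mathbf Z\boldsymbol\alpha$ is its homogeneous version. One can combine his reduction with the data augmentation of Zou and Hastie [9], which turns an Elastic Net into a Lasso. This produces a different SVM, in dimension $n+p$, whose dual has $\lambda\|\mathbf u-\mathbf v\|^2$ in place of $\lambda\|\boldsymbol\alpha\|^2$. It therefore does not by itself prove the theorem, and the discrepancy is the last term of (6). Torres-Barrán, Alaíz and Dorronsoro [7] reduce the constrained Lasso and Elastic Net to another target, the $\nu$-SVM.

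Writing a vector as a difference of non-negative vectors is classical. So is the scaling that relates a quadratic problem on the simplex to one on the orthant, with reciprocal optimal values. Versions of it occur in least distance programming [4], in standard quadratic optimization [1], and in the nearest point view of SVMs [3]. The primal–dual conversion is textbook material [5]. We claim none of these devices, and we invoke no result from these sources. Our contribution is the decomposition (6), which makes the intermediate problems unnecessary.

## 5 Examples and Conclusion

We check the formulas on a small instance and then show that the tightness hypothesis is sharp. Take $p=1$, $\mathbf X=\mathbf y=(1,-1)^\top/\sqrt2$ and $\lambda=1$, so that $E(\beta)=(\beta-1)^2+\beta^2$.

**A tight budget.** For $t=\frac14$ we have $\beta^*=\frac14$ and $E^*=\frac58$. Formula (5) predicts $\boldsymbol\alpha^*=[\frac1{10};0]$ with value $-\frac1{10}$. Directly,

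$$
D=(3u+5v)^2+u^2+v^2-2u-2v .
$$

At the predicted point this convex function has value $-\frac1{10}$ and gradient $[0;1]$, which confirms optimality.

**A slack budget.** For $t=1$ we have $\beta^*=\frac12$. Now $D=u^2+5v^2-2u-2v$ is minimized at $[1;\frac15]$, whose output is $\frac23\ne\beta^*$.

The same failure occurs for *every* instance with $\lambda>0$ and $0<|\boldsymbol\beta^*|_1<t$. Suppose that a dual solution $[\mathbf u;\mathbf v]$ had output $\boldsymbol\beta^*$. An interior minimizer satisfies $\nabla E(\boldsymbol\beta^*)=\mathbf 0$. After multiplication by $s/2$, this reads $\mathbf X^\top\mathbf w=-\lambda(\mathbf u-\mathbf v)$. The vector in (7) is then

$$
\mathbf g=\lambda[\mathbf v;\mathbf u]-c\,\mathbf 1,\qquad c=1+\mathbf y^\top\mathbf w/t .
$$

Slackness means $|\mathbf u-\mathbf v|_1<\mathbf 1^\top(\mathbf u+\mathbf v)$, so some $j$ has $u_j,v_j>0$. Hence $g_j=0$ and $c=\lambda v_j>0$. Now $\mathbf g\ge\mathbf 0$ makes every entry of $\mathbf u$ and $\mathbf v$ positive, so $\mathbf g=\mathbf 0$. This gives $\mathbf u=\mathbf v$ and $\boldsymbol\beta^*=\mathbf 0$, a contradiction.

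### 5.1 Discussion

Identity (6) shows why the reduction works. The SVM dual charges separately for a suboptimal regression vector, for a wrong scale, and for placing weight on both copies of a feature. A tight budget is what allows all three charges to vanish at once. For $\lambda>0$ and $\boldsymbol\beta^*\ne\mathbf 0$, the proof covers exactly the instances on which SVEN is correct.
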